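# From ℓ₁/ℓ₂-RIP to Sign-RIP: A Sharp Logarithmic Law for Robust Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-RIP, introduced by Ma and Fattahi, controls the subdifferential of the $\ell_1$-loss in low-rank matrix recovery even when most measurements are outliers. It was proposed as a replacement for $\ell_1/\ell_2$-RIP, whose definition ignores the noise. We ask whether the older property already implies the newer one, and show that it does. Consider any fixed operator with $\ell_1/\ell_2$-RIP constant $\epsilon$ whose measurement matrices have nearly equal norms. When a random fraction $p$ of its measurements receive symmetric outliers, Sign-RIP holds with a constant of order
$$\sqrt{\epsilon}+\frac{\log(1/(1-p))}{\log(1/\epsilon)},$$
and this order is optimal in both $\epsilon$ and $p$. For exact recovery, both the logarithmic loss and the condition on the norms disappear: a fraction $\epsilon^{1-o(1)}$ of clean measurements suffices. This exponent cannot be improved, even for Gaussian operators.

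## 1 Introduction

Restricted isometry properties (RIP) divide the analysis of low-rank matrix recovery into two tasks. One verifies an inequality for the measurement operator, and then analyzes an algorithm using that inequality alone [16]. A new operator thereby inherits all existing guarantees.

This division appears to break down in the presence of outliers. The natural condition for the $\ell_1$-loss is $\ell_1/\ell_2$-RIP. The guarantees based on it allow fewer than half of the measurements to be corrupted, and they place a second condition on the clean ones [13]. Ma and Fattahi [14] argued that a property which does not see the noise cannot control the subgradients of the noisy loss. They introduced *Sign-RIP*, a joint condition on the operator and the noise, and proved it for Gaussian measurements at every corruption probability $p<1$. They also derived it from $\ell_1/\ell_2$-RIP when there is no noise, but found no way to carry that argument over to noisy measurements.

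This raises a basic question: *does robustness to dense outliers come from the Gaussian distribution, or is it already contained in $\ell_1/\ell_2$-RIP?* We show that it is contained in $\ell_1/\ell_2$-RIP, and determine the cost. Our contributions are the following.

- *(Sign-RIP without random measurements)* For matrices of nearly equal norms and symmetric outliers, $\ell_1/\ell_2$-RIP implies Sign-RIP with the same scaling function as in the Gaussian case. The operator is deterministic, and nothing is assumed about the number of measurements.
- *(The sharp rate)* We find the best constant in this implication up to a universal factor. Its order is $\sqrt\epsilon$ without noise, and $1/\log(1/\epsilon)$ for every fixed $0<p<1$.
- *(Exact recovery)* Every operator with $\ell_1/\ell_2$-RIP constant $\epsilon$ permits exact recovery by convex programming from a fraction $\epsilon^{1-o(1)}$ of clean measurements.

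**Notations.** Measurement matrices and unknowns are symmetric and $d\times d$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The set $\mathbb S_k$ consists of the symmetric matrices of rank at most $k$ and unit Frobenius norm, and $\|M\|_{F,k}=\max_{Y\in\mathbb S_k}\langle M,Y\rangle$. The variable $g$ is standard normal, $\mu=\mathbb E|g|=\sqrt{2/\pi}$, and $\eta_1,\eta_2,\dots$ are independent uniform signs. A symmetric matrix $W$ is *standard Gaussian* if $\langle W,X\rangle\sim N(0,\|X\|_F^2)$ for all symmetric $X$. For a random variable, $\|\cdot\|_{L^q}$ is its $L^q$ norm.

The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, are universal unless stated otherwise. Throughout,
$$1/d\le\epsilon\le\epsilon_0,\qquad L=\log\frac1\epsilon,\qquad \Lambda=\log\frac1{1-p},$$
where $\epsilon_0$ is a sufficiently small universal constant. An operator with a constant below $1/d$ is covered by taking $\epsilon=1/d$.

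## 2 Background and Prior Work

We observe $\mathbf y=\mathcal A(X^*)+\mathbf s$, where $X^*$ has rank at most $r\le d$, $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, and $\mathbf s$ contains the outliers. The $\ell_1$-loss is
$$f(X)=\frac1m\|\mathbf y-\mathcal A(X)\|_1 .$$

**$\ell_1/\ell_2$-RIP:** The first property concerns the values of the noiseless loss.

**Definition 1** ($\ell_1/\ell_2$-RIP [13]). The operator $\mathcal A$ satisfies $\mathrm{RIP}(k,\epsilon)$ if $\left|\frac1m\|\mathcal A(X)\|_1-\mu\right|\le\mu\epsilon$ for all $X\in\mathbb S_k$.

Gaussian operators satisfy it with $m\asymp dk/\epsilon^2$. Inequalities of this type are also known for fast operators with strongly dependent rows [6].

**Sign-RIP:** The second property concerns the subgradients of the noisy loss. With $\mathrm{Sign}(0)=[-1,1]$, set
$$\mathcal Q(X)=\partial f(X^*+X)=\frac1m\sum_{i=1}^m\mathrm{Sign}(\langle A_i,X\rangle-s_i)A_i .$$

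**Definition 2** (Sign-RIP [14]). Sign-RIP holds with parameters $(r,\delta)$ and scaling function $\varphi$ if
$$\left\|Q-\varphi(X)\frac{X}{\|X\|_F}\right\|_{F,r}\le\delta\,\varphi(X)$$
for all nonzero $X$ of rank at most $r$ and all $Q\in\mathcal Q(X)$.

In rank one, this property locates the critical points of $U\mapsto f(UU^\top)$ and gives convergence of the over-parameterized subgradient method [14]. Variants of it handle general rank [5, 15]. These works verify their conditions for independent Gaussian measurements. Without noise, $\ell_1/\ell_2$-RIP is known to give $\delta\lesssim\sqrt\epsilon$; see [14, Appendix B], and [10] for sparse vectors. We know of no earlier implication of this kind for $p>0$.

**Other works.** Deterministic designs with dense symmetric outliers are treated in [8] for linear regression and in [7] for sparse regression. Those results assume a spreadness condition and a lower bound on the sample size. They bound the estimation error and do not describe the subdifferential.

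Bartl and Mendelson [2] show that Gaussian matrices have uniformly Gaussian empirical marginals. The Plotkin–Rudin equimeasurability theorem (see [17]) recovers distributions from *exact* $L^1$ norms, and it is the model for our Proposition 1. The classical stability estimates for this inverse problem [3] deteriorate with the dimension and use all directions. Our estimate is dimension-free and uses only low-rank directions.

## 3 Our Approach: Sign-RIP without Random Measurements

From now on the operator is fixed, and only the noise is random.

**Assumption 1** (Noise model). Each index belongs to a set $\mathcal S$ independently with probability $p<1$. For $i\in\mathcal S$, the $s_i$ are independent copies of a symmetric random variable $z$. For $i\notin\mathcal S$, $s_i=0$.

**Remark 1.** No moments of $z$ are needed. Symmetry can be dropped if each $A_i$ is multiplied by an independent random sign, because the pairs $(\eta_iA_i,s_i)$ and $(A_i,\eta_is_i)$ define the same $\mathcal Q$.

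**Definition 3** (Balanced operator). Let $\bar a=\frac1m\sum_i\|A_i\|_F$. The operator is *balanced* if $\frac1m\sum_i\big|\|A_i\|_F-\bar a\big|\le\sqrt\epsilon\,\bar a$.

**Theorem 1.** *Suppose that $\mathcal A$ is balanced and satisfies $\mathrm{RIP}(8r,\epsilon)$, and that Assumption 1 holds with $\Lambda\le cL$. Then, with probability at least $1-2\epsilon^{dr}$, Sign-RIP holds with parameters $(r,\delta)$ and scaling function $\varphi$, where*
$$\delta=C\left(\sqrt\epsilon+\frac{\Lambda}{L}\right),\qquad \varphi(X)=\mu\left(1-p+p\,\mathbb E\,e^{-z^2/(2\|X\|_F^2)}\right).$$

Thus a small target value of $\delta$ is reached as soon as
$$\epsilon\le\min\{c\delta^2,\ (1-p)^{C/\delta}\}.$$
Since $\mu(1-p)\le\varphi\le\mu$, this supplies the measurement hypothesis of the landscape and convergence results in [14, Theorems 2 and 3].

There is also a converse. Pair the inequality in Definition 2 with $X/\|X\|_F$ and let $X$ tend to infinity along a ray. This shows that Sign-RIP with the above $\varphi$ implies $\mathrm{RIP}(r,\delta)$. For balanced operators, the two properties are therefore equivalent up to a change of parameters.

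**Sketch of the proof for Theorem 1.** Gaussian measurements play two roles in [14]: they determine the expected loss, and they provide concentration. We derive both from Definition 1. The first statement says that the measurements of every low-rank matrix have nearly Gaussian magnitudes. Write $\theta(s)=(1+s^2)e^{-s^2/2}$.

**Proposition 1** (Gaussian marginals). *There is a universal $c_1\in(0,1/4]$ with the following property. If $\mathcal A$ is balanced and satisfies $\mathrm{RIP}(k+2,\epsilon)$ with $k\ge2$, then for all $X\in\mathbb S_k$ and $s\ge0$,*
$$\left|\frac1m\sum_i(|\langle A_i,X\rangle|-s)_+-\mathbb E(|g|-s)_+\right|\lesssim\frac{\theta(s)}{L^2}+\epsilon^{c_1}.$$

To prove it, we add a random rank-two matrix to $X$. This adds almost Gaussian noise to each measurement, so RIP determines a Laplace transform of their empirical distribution. We invert that transform using convexity, following the method of Tauberian remainder theory [11].

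**Proposition 2** (Uniform concentration). *Let $0<\gamma<1$ and $k\le d$, and suppose that $\mathcal A$ satisfies $\mathrm{RIP}(2k+4,\epsilon)$. Let $f_1,\dots,f_m:\mathbb R\to\mathbb R$ be independent random functions that are convex and $1$-Lipschitz, with $f_i(0)=0$. With probability at least $1-\epsilon^{dk}$, every $X$ of rank at most $k$ satisfies*
$$\left|\frac1m\sum_i\big(f_i(\langle A_i,X\rangle)-\mathbb Ef_i(\langle A_i,X\rangle)\big)\right|\le C_\gamma\,\epsilon^{1-\gamma}\|X\|_F .$$

Here RIP itself must guarantee that there are enough measurements. We apply a truncated Hermite polynomial to the measurements of random low-rank matrices, and obtain nearly orthogonal vectors in $\mathbb R^m$. The tensor-power argument of Welch [19] (see also Alon [1]) then shows that the operator is spread over many rows.

Together, the two propositions determine the values of the loss. Since the loss is convex, finite differences determine its subgradients. The details are in Appendices A–C. $\square$

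## 4 Optimality of the Logarithmic Rate

Neither term in Theorem 1 can be improved. This remains true in rank one, with as many measurements as a Gaussian operator uses, and with a free choice of scaling function.

**Theorem 2.** *Let $k\ge1$ and $\Lambda\le cL$. There are a balanced operator with $m\asymp dk/\epsilon^2$ satisfying $\mathrm{RIP}(k,\epsilon)$, and a symmetric two-point law for $z$, such that the following holds with probability at least $0.9$. Sign-RIP with parameters $(1,\delta)$ fails for every scaling function and every*
$$0<\delta\le c\left(\sqrt\epsilon+\frac\Lambda L\right).$$

The construction changes one entry of a Gaussian matrix. For the logarithmic term, that entry is placed on a geometric grid of ratio $e^{1/L}$. This changes the expected $\ell_1$ norms by an amount exponentially small in $L$. Its atoms near $1$, however, have mass of order $1/L$. An outlier located at an atom makes the subgradient jump.

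**Remark 2.** Balance cannot be removed from Theorem 1. Without it, $\epsilon$ can be arbitrarily small while Sign-RIP requires $\delta\gtrsim p$. An example is given in Appendix D.

## 5 Exact Recovery under ℓ₁/ℓ₂-RIP

Theorem 2 exploits the magnitudes of the outliers. Exact recovery depends only on their signs, and so it obeys a much better bound.

**Theorem 3.** *Let $0<\gamma<1$. Suppose that $\mathcal A$, not necessarily balanced, satisfies $\mathrm{RIP}(22r,\epsilon)$, and that Assumption 1 holds with $1-p\ge C_\gamma\epsilon^{1-\gamma}$. With probability at least $1-\epsilon^{dr}$, the following hold for all $X^*$ of rank at most $r$.*

1. *Every $X$ of rank at most $r$ satisfies $f(X)-f(X^*)\ge\frac34\mu(1-p)\|X-X^*\|_F$.*
2. *$X^*$ is the unique minimizer of $f(X)+\frac{\mu(1-p)}{2\sqrt r}\|X\|_*$ over all symmetric matrices.*

Compared with [13], this removes both the restriction $p<1/2$ and the separate condition on the clean measurements, for random outliers. The exponent of $\epsilon$ is optimal.

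**Proposition 3.** *Let the $A_i$ be independent standard Gaussian matrices, with $m=\lceil Cdr/\epsilon^2\rceil$. Suppose that $X^*$ has rank $r$, that $z\ne0$ almost surely, and that $1-p\le c\epsilon$. With probability at least $0.9$, $\mathrm{RIP}(22r,\epsilon)$ holds and $X^*$ is not a local minimizer of $f$ among the matrices of rank $r$.*

Proposition 1 also determines the tolerance to adversarial outliers. For Gaussian matrices, Dwork, McSherry and Talwar [9] found the threshold $\rho_*=\mathbb P(|g|>\sqrt{2\log2})\approx0.239$. Every balanced operator with small $\epsilon$ has nearly the same threshold.

**Corollary 1.** *Suppose that $\mathcal A$ is balanced and satisfies $\mathrm{RIP}(2r+2,\epsilon)$, and let $\rho m$ be an integer. If $\rho\le\rho_*-C/L^2$, then $X^*$ uniquely minimizes $f$ among the matrices of rank at most $r$, for all such $X^*$ and all $\rho m$-sparse $\mathbf s$. If $\rho\ge\rho_*+C/L^2$, this fails for some $X^*$ and $\mathbf s$.*

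## 6 Conclusion

Although $\ell_1/\ell_2$-RIP makes no reference to noise, it forces a balanced operator to respond to random outliers as a Gaussian operator does. The transfer costs a logarithm for Sign-RIP, and this cost is unavoidable. For exact recovery it costs only a factor $\epsilon^{-o(1)}$.

Two questions remain. We do not know whether $\gamma=0$ is possible in Theorem 3. Also, Theorem 2 uses discrete outliers, and smooth outlier laws may allow a better rate.

# Appendix

We normalize the measurements by setting
$$w_i=\frac{\|A_i\|_F}{\bar a},\qquad \pi_i=\frac{w_i}m,\qquad \xi_i(X)=\frac{\langle A_i,X\rangle}{w_i}.$$
Indices with $A_i=0$ have zero weight and are ignored. Then $\pi$ is a probability vector, and $\mathbb E_\pi$ denotes the corresponding average over $i$. In particular, $\mathbb E_\pi|\xi(X)|=\frac1m\|\mathcal A(X)\|_1$. Lemmas 1–4 do not assume balance. The standard tools that we use are stated in Appendix F.

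## A Proofs for Gaussian Marginals

**Lemma 1** (Gaussian smoothing). *Suppose that $\mathrm{RIP}(k+2,\epsilon)$ holds with $k\ge2$. Then $\bar a\lesssim d$. Moreover, for every $X$ of rank at most $k$ and every $\sigma\ge0$,*
$$\left|\mathbb E_\pi\mathbb E|\xi(X)+\sigma g|-\mu\sqrt{\|X\|_F^2+\sigma^2}\right|\lesssim\epsilon(\|X\|_F+\sigma).$$

*Proof.* Let $Y=(uv^\top+vu^\top)/(\sqrt2d)$, where $u,v\sim N(0,I_d)$ are independent. Let $\tilde Y=(Y+Y')/\sqrt2$, where $Y'$ is an independent copy.

The variable $\|Y\|_F^2=(\|u\|^2\|v\|^2+\langle u,v\rangle^2)/d^2$ has mean $1+1/d$ and variance $O(1/d)$. The variable $\langle X,Y\rangle$ is centered with variance $2\|X\|_F^2/d^2$. Using
$$\left|\sqrt t-1-\tfrac12(t-1)\right|\le\tfrac12(t-1)^2,\tag{1}$$
we obtain
$$\mathbb E\|X+\sigma Y\|_F=(1+O(1/d))\sqrt{\|X\|_F^2+\sigma^2},\qquad \mathbb E\|\tilde Y\|_F=1+O(1/d).\tag{2}$$

Put $b=\sqrt2\,\bar a/d$ and $\tau_i=\|A_iv\|^2/\|A_i\|_F^2$. Then $\mathbb E\tau_i=1$ and $\mathbb E\tau_i^2\le3$, so Hölder's inequality gives $3^{-1/2}\le\mathbb E\sqrt{\tau_i}\le1$. Given $v$ and $v'$, the variables $\xi_i(Y)$ and $\xi_i(\tilde Y)$ are centered Gaussians with variances $b^2\tau_i$ and $b^2(\tau_i+\tau_i')/2$. Apply RIP to $Y$ and $\tilde Y$, and use (2) and $1/d\le\epsilon$:
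$$b\,\mathbb E_\pi\mathbb E\sqrt\tau=1+O(\epsilon),\qquad b\,\mathbb E_\pi\mathbb E\sqrt{(\tau+\tau')/2}=1+O(\epsilon).\tag{3}$$
In particular $b\asymp1$, which proves $\bar a\lesssim d$.

Next, we have the elementary inequality
$$\sqrt{\frac{\tau+\tau'}2}-\frac{\sqrt\tau+\sqrt{\tau'}}2\gtrsim\frac{(\tau-\tau')^2}{(\tau+\tau')^{3/2}}.$$
By Cauchy–Schwarz, the expectation of the right side is at least a constant times $(\mathbb E|\tau-\tau'|)^2$. This is comparable to $\operatorname{Var}\tau$, since $\tau-\tau'$ is a Gaussian quadratic form. Subtracting the two relations in (3) gives $\mathbb E_\pi\operatorname{Var}\tau\lesssim\epsilon$. Now (1) and (3) give $b=1+O(\epsilon)$.

For $x\in\mathbb R$, let $q_x(t)=\mathbb E|x+\sqrt t\,g|$. Then $q_x'(t)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$, so $q_x''$ is bounded on $t\ge1/2$, uniformly in $x$. Also $|q_x(t)-q_x(1)|\le1$ for $t\le1/2$. Hence
$$|q_x(t)-q_x(1)-q_x'(1)(t-1)|\lesssim(t-1)^2\qquad(t\ge0).$$
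Substituting $t=\tau_i$, rescaling and averaging, we get
$$\left|\mathbb E_\pi\mathbb E|\xi(X+\sigma Y/b)|-\mathbb E_\pi\mathbb E|\xi(X)+\sigma g|\right|\lesssim\sigma\epsilon .$$
Finally, apply RIP and (2) to $X+\sigma Y/b$. $\square$

**Lemma 2** (Inversion). *Under the assumptions of Lemma 1, let $X\in\mathbb S_k$ and define*
$$F(s)=\mathbb E_\pi(|\xi(X)|-s)_+,\qquad F_0(s)=\mathbb E(|g|-s)_+,\qquad D=F-F_0 .$$
*There is a universal $c_0\in(0,1]$ such that $|D(s_0)|\lesssim\theta(s_0)/L^2$ for $0\le s_0\le c_0\sqrt L$.*

*Proof.* **Step 1: the Laplace transform is small.** We have $\frac12(|x+y|+|x-y|)=|y|+(|x|-|y|)_+$. Lemma 1 therefore gives $|\mathbb ED(\sigma|g|)|\lesssim\epsilon(1+\sigma)$, which is $O(\sqrt\epsilon)$ for $\sigma\le\epsilon^{-1/2}$.

Both $\mathbb EF(\sigma|g|)$ and $\mathbb EF_0(\sigma|g|)=\mu(\sqrt{1+\sigma^2}-\sigma)$ are nonnegative and nonincreasing in $\sigma$. Both are $O(\sqrt\epsilon)$ at $\sigma=\epsilon^{-1/2}$. So the bound $O(\sqrt\epsilon)$ holds for all $\sigma$, that is,
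$$\sup_{t>0}\ \sqrt t\left|\int_0^\infty D(s)e^{-ts^2}ds\right|\lesssim\sqrt\epsilon.\tag{4}$$

**Step 2: a weight adapted to $s_0$.** We choose $\omega(s)=(1-e^{-\beta s^2})^n$, with an integer $0\le n\le s_0^2+1$, such that
$$\omega(s_0)\ge2^{-n},\qquad \kappa:=\sup_{s>0}\omega(s)s^2e^{-s^2/2}\lesssim\omega(s_0)\theta(s_0).\tag{5}$$
For $s_0<2$, take $n=0$ and $\omega=1$. Otherwise take $n=\lceil s_0^2\rceil$ and $\beta=x/s_0^2$, where
$$\frac{x}{e^x-1}=\frac{s_0^2/2-1}{n}.$$
The right side lies in $(0,1/2)$, so $x>1$ and $\omega(s_0)\ge2^{-n}$. The logarithm of $\omega(s)s^2e^{-s^2/2}$ is concave in $s^2$, and it is stationary at $s_0$ by the choice of $x$. This proves (5). In both cases, $0\le s\omega'(s)/\omega(s)\le2n$.

Define $G(v)=\omega(e^v)D(e^v)$ and $M=\|G\|_\infty<\infty$.

**Step 3: low frequencies of $G$ are small.** Let $J(v)=e^{-v}\exp(-e^{-2v})$. With $t=e^{-2a}$,
$$(G*J)(a)=\sqrt t\int_0^\infty\omega(s)D(s)e^{-ts^2}ds .$$
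Expanding $\omega$ by the binomial theorem and using (4), we get $\|G*J\|_\infty\lesssim2^n\sqrt\epsilon$.

The Fourier transform of $J$ is $\hat J(y)=\frac12\Gamma(\frac{1+iy}2)$. By Stirling's formula, $1/\hat J$ and its derivative are $O(e^{|y|})$. Fix a Schwartz function $\Psi$ of integral one with $\hat\Psi$ supported in $[-1,1]$, and put $\Psi_L(v)=\frac L8\Psi(Lv/8)$. Then $\Psi_L=J*H$, where $\hat H=\hat\Psi_L/\hat J$ and
$$\|H\|_1\lesssim\|\hat H\|_2+\|\hat H'\|_2\lesssim e^{L/8}.$$
Thus $\|G*\Psi_L\|_\infty\lesssim2^n\epsilon^{3/8}$. Since $\|G-G*\Psi_L\|_\infty\lesssim\|G'\|_\infty/L$, it follows that
$$M\lesssim\|G'\|_\infty/L+2^n\epsilon^{3/8}.\tag{6}$$

**Step 4: convexity bounds $G'$.** Let $0<h\le1/(2n+2)$ and $I=[(1-h)s,(1+h)s]$. Since $F$ is convex, $F'(s)$ lies between its backward and forward difference quotients with step $hs$. Also $F_0''(s)=\mu e^{-s^2/2}$. Hence, for almost every $s$,
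$$s|D'(s)|\le\frac2h\sup_I|D|+hs^2\sup_IF_0''.$$
On $I$, the weight $\omega$ varies by a bounded factor, and $|s\omega'D|\le2nM\le M/h$. Consequently $\|G'\|_\infty\lesssim M/h+h\kappa$.

Take $h=B/L$, with a universal $B$ so large that the term $M/h$ can be absorbed into the left side of (6). This $h$ is admissible when $c_0$ and $\epsilon_0$ are small. We obtain $M\lesssim\kappa/L^2+2^n\epsilon^{3/8}$, and (5) gives
$$|D(s_0)|\lesssim\theta(s_0)/L^2+4^n\epsilon^{3/8}.$$
For small $c_0$ the first term dominates, because $n\le c_0^2L+1$ and $\theta(s_0)\ge\epsilon^{c_0^2/2}$. $\square$

### A.1 Proof of Proposition 1

Let $\tilde F(s)=\frac1m\sum_i(|\langle A_i,X\rangle|-s)_+$. Since $F(s)=\frac1m\sum_i(|\langle A_i,X\rangle|-w_is)_+$, balance gives $|\tilde F(s)-F(s)|\le s\sqrt\epsilon$. Lemma 2 now proves the claim for $s\le c_0\sqrt L$, with $c_1=c_0^2/4$. At $s=c_0\sqrt L$, both $\tilde F$ and $F_0$ are $O(\epsilon^{c_1})$. They are nonnegative and nonincreasing, so the claim also holds for larger $s$. $\square$

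## B Proofs for Uniform Concentration

In this section $k\le d$ and $\mathrm{RIP}(2k+4,\epsilon)$ holds. Fix an even integer $l\ge2$ and an integer $N\ge l$. Constants may depend on $l$ and $N$. Set
$$K=\epsilon^{-1/(2N+2)},\qquad \chi=H_l\,\mathbf 1_{[-K,K]},$$
where $H_l$ is the Hermite polynomial of degree $l$, normalized by $\mathbb EH_l(g)^2=1$.

**Lemma 3** (Tails and correlations).

*(a) If $X$ has rank at most $2k+2$ and $\|X\|_F\le1$, then $\mathbb E_\pi|\xi(X)|\mathbf 1_{|\xi(X)|>K}\lesssim K\epsilon$.*

*(b) If $X,X'\in\mathbb S_{k+1}$, then $\mathbb E_\pi\chi(\xi(X))\chi(\xi(X'))=\langle X,X'\rangle^l+O(K^{4l}\epsilon)$.*

*Proof.* Let $\psi(x)=\mathbb E|x+g|$. This function is even, with $\psi(0)=\mu$ and $\psi''(x)=\mu e^{-x^2/2}$. For $X$ as in (a), Lemma 1 gives
$$|\mathbb E_\pi\psi(t\xi(X))-\mathbb E\psi(t\|X\|_Fg)|\lesssim\epsilon(1+t)\qquad(t\ge0).\tag{7}$$

(a) Define $T$ by $T(0)=T'(0)=0$ and $T''(x)=e^{-x^2/2}(1-e^{-x^2/2})^N$. It is a linear combination of the functions $\psi(\sqrt j\,x)$, $0\le j\le N+1$. Moreover $0\le T(x)\le x^{2N+2}$, and convexity gives $T(x)\ge T(1)|x|$ for $|x|\ge1$. By (7),
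$$\mathbb E_\pi T(\xi(X)/K)\lesssim K^{-2N-2}+\epsilon=2\epsilon,$$
which proves (a).

(b) Let $\Omega$ be the set of indices where $|\xi(X)|\le K$ and $|\xi(X')|\le K$. By (a), $\pi(\Omega^c)\lesssim\epsilon$. Fix $0\le j\le l$. All even Taylor coefficients of $\psi$ are nonzero. Solving a Vandermonde system therefore gives a function $P(x)=\sum_{n=0}^Nb_n\psi(nx)$ with
$$|P(x)-x^{2j}|\lesssim x^{2N+2},\qquad |P(x)|\lesssim1+|x|\qquad(x\in\mathbb R).$$

For $a\in[0,1]$, put $X_a=aX+(1-a)X'$ and consider $P(\xi(X_a)/K^2)$. On $\Omega$ it equals $K^{-4j}\xi(X_a)^{2j}+O(\epsilon)$. By (a) applied to $X_a$, the set $\Omega^c$ contributes $O(\epsilon)$ to its average. Hence (7) gives
$$\mathbb E_\pi\,\xi(X_a)^{2j}\mathbf 1_\Omega=\mathbb E(ag_1+(1-a)g_2)^{2j}+O(K^{4j}\epsilon),$$
where $g_1,g_2$ are jointly Gaussian and standard, with correlation $\langle X,X'\rangle$.

Both expectations are polynomials in $a$ of degree at most $2j$. So their coefficients in the basis $a^i(1-a)^{2j-i}$ also differ by $O(K^{4j}\epsilon)$. Thus, on $\Omega$, all mixed moments of even total degree at most $2l$ agree with the Gaussian ones up to $O(K^{4l}\epsilon)$. The claim follows from $\mathbb EH_l(g_1)H_l(g_2)=\langle X,X'\rangle^l$. $\square$

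**Lemma 4** (The weights are spread). *With $q_*=10dkL$,*
$$R_*:=\Big\|\sum_i\pi_i\eta_i\Big\|_{L^{q_*}}\lesssim\sqrt L\,K^{4l}\epsilon^{1-1/l}.$$

*Proof.* Let $j=\lceil k/2\rceil$ and $n=j(d-j)$, so that $d-1\le n\le dk$ and $n\asymp dk$. Choose a uniformly random $d\times j$ matrix $V$ with orthonormal columns. Then choose $U$ uniformly from the unit Frobenius sphere of the $n$-dimensional space $\{U\in\mathbb R^{d\times j}:V^\top U=0\}$. The matrix
$$X=(UV^\top+VU^\top)/\sqrt2$$
belongs to $\mathbb S_{k+1}$.

For a fixed symmetric $B$, given $V$, the variable $\langle B,X\rangle$ has the law of $\sqrt2\,\|(I-VV^\top)BV\|_F\,\vartheta$. Here $\vartheta$ is one coordinate of a uniform unit vector in $\mathbb R^n$. This has two consequences. First, for an independent copy $X'$,
$$\|\langle X,X'\rangle\|_{L^t}\lesssim\sqrt{t/n}\qquad(t\ge2).\tag{8}$$
Second, take $B=A_i/w_i$. By Lemma 1, $\mathbb E\|BV\|_F^2=j\bar a^2/d\lesssim n$. Markov's inequality then gives $\mathbb P(|\xi_i(X)|\le t)\gtrsim t$ for $0<t\le1$. Since $l$ is even, $H_l(0)\ne0$, and so
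$$\mathbb E|\chi(\xi_i(X))|\ge c\qquad\text{for every }i.\tag{9}$$

Let $q=2\lceil n\epsilon^{2/l}\rceil$. Since $n\epsilon^{2/l}\ge1/2$, we have $q\le4n\epsilon^{2/l}\le q_*$. Put $R=\|\sum_i\pi_i\eta_i\|_{L^q}$, and define the independent random vectors
$$\mathbf u=\big(\sqrt{\pi_i}\,\chi(\xi_i(X))\big)_i,\qquad \mathbf v=(\sqrt{\pi_i}\,\eta_i)_i .$$
The function $a\mapsto\mathbb E(\sum_ia_i\eta_i)^q$ is convex, depends only on the $|a_i|$, and increases in each of them. Jensen's inequality and (9) therefore give $\mathbb E\langle\mathbf u,\mathbf v\rangle^q\ge(cR)^q$. On the other hand, with primes denoting independent copies,
$$\mathbb E\langle\mathbf u,\mathbf v\rangle^q=\langle\mathbb E\mathbf u^{\otimes q},\mathbb E\mathbf v^{\otimes q}\rangle\le\big(\mathbb E\langle\mathbf u,\mathbf u'\rangle^q\big)^{1/2}\big(\mathbb E\langle\mathbf v,\mathbf v'\rangle^q\big)^{1/2}.$$
The last factor equals $R^{q/2}$. Lemma 3(b) and (8) now yield
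$$R\lesssim\|\langle\mathbf u,\mathbf u'\rangle\|_{L^q}\lesssim(q/n)^{l/2}+K^{4l}\epsilon\lesssim K^{4l}\epsilon .$$
By hypercontractivity, $R_*\le\sqrt{q_*/(q-1)}\,R\lesssim\sqrt L\,\epsilon^{-1/l}R$. $\square$

### B.1 Proof of Proposition 2

For $X\in\mathbb S_k$ and $t>0$, define
$$Z_i(t,X)=\frac{f_i(t\langle A_i,X\rangle)}{tw_i},\qquad Z(t,X)=\sum_i\pi_iZ_i(t,X).$$
We must bound $|Z-\mathbb EZ|$ uniformly. We have $|Z_i|\le|\xi_i(X)|$, and $Z_i$ is nondecreasing in $t$ by convexity. So $Z_i$ extends continuously to $t\in[0,\infty]$. By RIP, $|Z|\le1$ and $Z$ is $1$-Lipschitz in $X\in\mathbb S_k$.

Take an $\epsilon$-net of $\mathbb S_k$ from Lemma 7. For each $X$ in the net, choose at most $4/\epsilon$ values of $t$, including $0$ and $\infty$, so that $\mathbb EZ(t,X)$ increases by at most $\epsilon$ between consecutive values. By monotonicity and the Lipschitz property, it suffices to treat these pairs $(t,X)$, at an additional cost of $3\epsilon$. There are at most $\epsilon^{-9dk}$ of them.

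Fix one pair. By Lemma 3(a), the indices with $|\xi_i(X)|>K$ contribute $O(K\epsilon)$ to $Z-\mathbb EZ$. By symmetrization and contraction, the contribution of the other indices has $L^{q_*}$ norm at most $2KR_*$. It exceeds $2eKR_*$ in absolute value with probability at most $e^{-q_*}=\epsilon^{10dk}$.

A union bound and Lemma 4 show that, with probability at least $1-\epsilon^{dk}$,
$$\sup_{t,X}|Z-\mathbb EZ|\lesssim\sqrt L\,K^{4l+1}\epsilon^{1-1/l}.$$
To finish, choose an even $l\ge3/\gamma$, and then $N\ge l$ with $(4l+1)/(2N+2)\le\gamma/3$. $\square$

## C Proof of Theorem 1

**Lemma 5** (From values to subgradients). *Let $\mathcal L$ be a convex function on the symmetric matrices, and let $\Phi\in C^2(0,\infty)$. Let $X$ have rank at most $r$ and $\|X\|_F=t>0$. Let $0<h\le1/2$ and $I=[(1-h)t,(1+h)t]$. Suppose that*

- *$|\mathcal L(Z)-\Phi(\|Z\|_F)|\le at$ whenever $Z$ has rank at most $2r$ and $\|Z\|_F\in I$;*
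- *$|\Phi'(u)|+u|\Phi''(u)|\le b$ for $u\in I$.*

*Then $\|Q-\Phi'(t)X/t\|_{F,r}\le2a/h+bh$ for every $Q\in\partial\mathcal L(X)$.*

*Proof.* Let $Y\in\mathbb S_r$. On the segment from $X$ to $X+htY$, the Hessian of $\Phi(\|\cdot\|_F)$ has norm at most $2b/t$. Hence
$$ht\langle Q,Y\rangle\le\mathcal L(X+htY)-\mathcal L(X)\le2at+h\Phi'(t)\langle X,Y\rangle+bh^2t .$$
Divide by $ht$ and maximize over $Y$. $\square$

Consider the three convex functions
$$\mathcal L_0(X)=\frac1m\sum_{i=1}^m|\langle A_i,X\rangle|,\qquad \mathcal L_1(X)=\frac1m\sum_{i\in\mathcal S}|\langle A_i,X\rangle|,$$
$$\mathcal L_2(X)=\frac1m\sum_{i\in\mathcal S}\big(|\langle A_i,X\rangle-s_i|-|s_i|\big).$$
Every $Q\in\mathcal Q(X)$ can be written as $Q_0-Q_1+Q_2$ with $Q_j\in\partial\mathcal L_j(X)$. We compare $\mathcal L_j$ with $\Phi_j(\|\cdot\|_F)$, where
$$\Phi_0(t)=\mu t,\qquad\Phi_1(t)=p\mu t,\qquad\Phi_2(t)=p\,\mathbb E(t|g|-|z|)_+ .$$
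Differentiation gives
$$\Phi_2'(t)=p\mu\,\mathbb Ee^{-z^2/(2t^2)},\qquad|\Phi_2'(t)|+t|\Phi_2''(t)|=p\mu\,\mathbb E\theta(|z|/t).$$
In particular, $\varphi(X)=(\Phi_0'-\Phi_1'+\Phi_2')(\|X\|_F)$.

Apply Proposition 2 to $\mathcal L_1$ and $\mathcal L_2$, with $k=\min\{2r,d\}$ and $\gamma=1/4$. With probability at least $1-2\epsilon^{dr}$, both lie within $C\epsilon^{3/4}\|Z\|_F$ of their means at every $Z$ of rank at most $2r$. We work on this event. Fix $X$ of rank at most $r$, and put $t=\|X\|_F>0$ and $\Theta=\mathbb E\theta(|z|/t)$. We apply Lemma 5 three times.

*The function $\mathcal L_0$.* By RIP, we may take $a=2\epsilon$, $b=1$ and $h=\sqrt\epsilon$. The error is $O(\sqrt\epsilon)$.

*The function $\mathcal L_1$.* Its mean is $p\mathcal L_0$. We may take $a\lesssim\epsilon^{3/4}$, $b=p$ and $h=\epsilon^{1/4}$. The error is $O(\sqrt\epsilon+p\epsilon^{1/4})$.

*The function $\mathcal L_2$.* Since $z$ is symmetric,
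$$\mathbb E\mathcal L_2(Z)=\frac pm\sum_i\mathbb E(|\langle A_i,Z\rangle|-|z|)_+ .$$
Take $h=1/L$. For $u\in I$, we have $\theta(|z|/u)\lesssim\theta(|z|/t)$ if $|z|/t\le\sqrt L$, and $\theta(|z|/u)\lesssim\epsilon^{1/4}$ otherwise. By Proposition 1 with $k=2r$, we may therefore take
$$a\lesssim\epsilon^{3/4}+p\epsilon^{c_1}+p\Theta/L^2,\qquad b\lesssim p(\Theta+\epsilon^{1/4}).$$

Adding the three errors and writing $\sqrt\epsilon=(1-p)\sqrt\epsilon+p\sqrt\epsilon$, we find
$$\|Q-\varphi(X)X/t\|_{F,r}\lesssim(1-p)\sqrt\epsilon+pL\epsilon^{c_1}+p\Theta/L.\tag{10}$$
It remains to compare each term with $\varphi(X)$. The first is $O(\sqrt\epsilon\,\varphi(X))$. For the others, note that $p=1-e^{-\Lambda}$ satisfies
$$p\le\Lambda\le p(1+\Lambda)\le2\Lambda.\tag{11}$$
If $\Lambda\le c_1L/2$, then $1-p\ge\epsilon^{c_1/2}$, so the second term is $O((1-p)\Lambda/L)$.

For the third term, we claim that
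$$p\,\theta(s)\le6\Lambda\big(1-p+pe^{-s^2/2}\big)\qquad(s\ge0).$$
If $s^2\le2+2\Lambda$, then (11) bounds the left side by $6\Lambda e^{-s^2/2}$. Otherwise it is at most $6\Lambda(1-p)$, because $\theta$ decreases on $[1,\infty)$. This proves the claim. Taking $s=|z|/t$ and averaging gives $p\Theta\lesssim\Lambda\varphi(X)$.

The right side of (10) is therefore $O\big((\sqrt\epsilon+\Lambda/L)\varphi(X)\big)$. $\square$

## D Proof of Theorem 2

**Lemma 6.** *Let $\zeta$ be a symmetric random variable with $\mathbb E\zeta^2\le2$ and*
$$\big|\mathbb E|a\zeta+bg|-\mu\big|\le\mu\epsilon/2\qquad\text{whenever }a^2+b^2=1,\tag{12}$$
*where $g$ is independent of $\zeta$. Obtain independent matrices $A_i$ by replacing the $(1,1)$ entry of a standard Gaussian matrix with an independent copy $\zeta_i$ of $\zeta$. If $m=\lceil Cdk/\epsilon^2\rceil$, then with probability at least $0.99$ the operator is balanced and satisfies $\mathrm{RIP}(k,\epsilon)$.*

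*Proof.* For $X\in\mathbb S_k$, the variable $\langle A_i,X\rangle$ has the law of $X_{11}\zeta+\sqrt{1-X_{11}^2}\,g$. So (12) controls the mean of $\frac1m\|\mathcal A(X)\|_1$. By symmetrization and contraction, the largest deviation from this mean over $\mathbb S_k$ has expectation at most
$$4\sqrt k\ \mathbb E\Big\|\frac1m\sum_i\eta_iA_i\Big\|\lesssim\sqrt{dk/m}.$$
Also $\mathbb E\big|\|A_i\|_F-\sqrt{d(d+1)/2}\big|\lesssim1$. Both claims follow from Markov's inequality, since $1/d\le\sqrt{\epsilon_0}\sqrt\epsilon$. $\square$

Let $X_0=e_1e_1^\top$. Suppose that Sign-RIP holds with parameters $(1,\delta)$, where $0<\delta\le1/2$, and with any scaling function. Then $0\le\varphi(X_0)\le2\langle Q,X_0\rangle$ for every $Q\in\mathcal Q(X_0)$. Consequently,
$$\|Q'-Q\|_{F,1}\le4\delta\,\langle Q,X_0\rangle\qquad\text{for all }Q,Q'\in\mathcal Q(X_0).\tag{13}$$
We use the operators of Lemma 6. Call an index *tied* if $\zeta_i=s_i$, and let $Q$ use the sign $0$ at every tied index.

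*Case 1: $\Lambda/L\le\sqrt\epsilon$.* Here $p\le1/2$. Take $z=\pm1$, and let $\zeta$ have the law of $g\mathbf 1_{|g|>\sqrt\epsilon}$. Condition (12) holds because $\mathbb E|g|\mathbf 1_{|g|\le\sqrt\epsilon}\le\mu\epsilon/2$. Let $Q'$ use the sign of $(A_i)_{22}$ at the tied indices. An index is tied with probability $(1-p)\mathbb P(|g|\le\sqrt\epsilon)$, so
$$\mathbb E\langle Q'-Q,e_2e_2^\top\rangle\gtrsim\sqrt\epsilon,\qquad\mathbb E\langle Q,X_0\rangle\le1.\tag{14}$$

*Case 2: $\Lambda/L>\sqrt\epsilon$.* Let $x_0=\sqrt{2+2\Lambda}$ and $x_j=x_0e^{j/L}$ for $j\in\mathbb Z$. Take $z=\pm x_0$, and let $\zeta$ be symmetric with
$$\mathbb P(|\zeta|=x_j)=\frac{\mu}{\nu L}\,x_je^{-x_j^2/2},$$
where $\nu$ is the normalizing constant.

We first check the assumptions of Lemma 6. The function $\psi(x)=\mathbb E|x+g|$ extends to an entire function. Its derivative $\mu\int_0^xe^{-u^2/2}du$ is bounded in the sector $|\arg x|\le\pi/8$. Let $P(x)$ be any of
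$$1,\qquad x,\qquad x^2,\qquad b\,\psi(ax/b)\quad(a\ge0,\ b>0,\ a^2+b^2=1).$$
Then $|P(x)|\lesssim1+|x|^2$ in that sector, uniformly in $a$ and $b$. Apply Lemma 9 to $v\mapsto\mu e^v\exp(-e^{2v}/2)P(e^v)$, with strip half-width $\pi/8$ and step $1/L$. This gives
$$\nu\,\mathbb EP(|\zeta|)=\mathbb EP(|g|)+O(e^{-\pi^2L/4})=\mathbb EP(|g|)+O(\epsilon^2).$$
Hence $\nu=1+O(\epsilon^2)$, $\mathbb E\zeta^2\le2$, and (12) holds.

Let $Q'$ use the sign of $\zeta_i$ at the tied indices. Since $e^{-x_0^2/2}=(1-p)/e$, (11) gives
$$\mathbb E\langle Q'-Q,X_0\rangle=\frac p2\,x_0\,\mathbb P(|\zeta|=x_0)\gtrsim(1-p)\frac\Lambda L.\tag{15}$$
A corrupted index with $|\zeta_i|<x_0$ contributes zero to $\mathbb E\langle Q,X_0\rangle$, by the symmetry of $z$. Also, $x^2e^{-x^2/2}$ decreases for $x\ge x_0$. Comparing the sum over $j\ge1$ with an integral, we get
$$\mathbb E\langle Q,X_0\rangle\le(1-p)\mathbb E|\zeta|+\mathbb E|\zeta|\mathbf 1_{|\zeta|\ge x_0}\lesssim(1-p)+\Big(\frac{x_0^2}L+1\Big)e^{-x_0^2/2}\lesssim1-p.\tag{16}$$

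*Conclusion.* Each inner product in (14)–(16) is an average of $m\ge\epsilon^{-3}$ independent variables with second moments at most $2$. With probability at least $0.99$, it lies within $O(\epsilon^{3/2})$ of its mean. When $\Lambda\le L/2$, this error is negligible compared with the stated bounds. Thus (13) forces $\delta\gtrsim\sqrt\epsilon$ in Case 1 and $\delta\gtrsim\Lambda/L$ in Case 2.

These events and that of Lemma 6 hold together with probability at least $0.9$. By Fubini's theorem, some fixed operator has the required properties. $\square$

**The example in Remark 2.** Draw $W$ from the standard Gaussian law reweighted by the density $|W_{11}|/\mu$, and put $A=\mu W/|W_{11}|$. Then $\mathbb E|\langle A,X\rangle|=\mu\|X\|_F$ and $\mathbb E\|A\|_F<\infty$. By the uniform law of large numbers, sufficiently many independent copies satisfy $\mathrm{RIP}(d,\epsilon)$.

However, $A_{11}=\pm\mu$ always. With $z=\pm\mu$, a fraction $p/2+o(1)$ of the indices are tied at $X_0$. Choose $Q,Q'$ as in Case 2. Then $\langle Q'-Q,X_0\rangle=p\mu/2+o(1)$ and $\langle Q,X_0\rangle\le\mu$, so (13) forces $\delta\ge p/8-o(1)$.

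## E Proofs for Exact Recovery

Let $f_i(x)=|x|$ for $i\notin\mathcal S$, and $f_i(x)=-\operatorname{sgn}(s_i)x$ for $i\in\mathcal S$, with $\operatorname{sgn}0=0$. The function
$$\mathcal N(\Delta)=\frac1m\sum_if_i(\langle A_i,\Delta\rangle)$$
is subadditive, and $f(X^*+\Delta)-f(X^*)\ge\mathcal N(\Delta)$ by convexity. Moreover, $\mathbb Ef_i(x)=(1-p)|x|$.

### E.1 Proof of Theorem 3

Put $\bar\mu=\mu(1-p)$. Apply RIP and Proposition 2 with $k=\min\{9r,d\}$. With the stated probability,
$$\tfrac34\bar\mu\|\Delta\|_F\le\mathcal N(\Delta)\le\tfrac54\bar\mu\|\Delta\|_F\qquad\text{whenever }\operatorname{rank}\Delta\le9r.$$
This event does not depend on $X^*$, and it proves the first claim.

For the second claim we use the block decomposition of [16]. Let $\Delta$ be any symmetric matrix, and let $P$ be the projection onto the kernel of $X^*$. Put $\Delta_c=P\Delta P$ and $\Delta_0=\Delta-\Delta_c$. Then $\Delta_0$ has rank at most $2r$, and
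$$\|X^*+\Delta\|_*-\|X^*\|_*\ge\|\Delta_c\|_*-\sqrt{2r}\,\|\Delta_0\|_F .$$
Split $\Delta_c=\Delta_1+\Delta_2+\cdots$ into spectral blocks of $7r$ eigenvalues, in decreasing order of magnitude. Then $\langle\Delta_0,\Delta_1\rangle=0$ and $\sum_{j\ge2}\|\Delta_j\|_F\le\|\Delta_c\|_*/\sqrt{7r}$. By subadditivity,
$$\mathcal N(\Delta)\ge\mathcal N(\Delta_0+\Delta_1)-\sum_{j\ge2}\mathcal N(-\Delta_j)\ge\frac34\bar\mu\|\Delta_0\|_F-\frac{5\bar\mu}{4\sqrt{7r}}\|\Delta_c\|_* .$$
Moving from $X^*$ to $X^*+\Delta$ therefore increases the penalized objective by at least
$$\bar\mu\Big(\frac34-\frac1{\sqrt2}\Big)\|\Delta_0\|_F+\frac{\bar\mu}{\sqrt r}\Big(\frac12-\frac5{4\sqrt7}\Big)\|\Delta_c\|_* .$$
This is positive unless $\Delta=0$. $\square$

### E.2 Proof of Proposition 3

RIP follows from Lemma 6 with a standard normal $\zeta$. Let $\mathcal T$ be the tangent space at $X^*$ to the manifold of symmetric rank-$r$ matrices. Its dimension is at least $dr/2$. Let $M$ be the projection of $\frac1m\sum_{i\in\mathcal S}\operatorname{sgn}(s_i)A_i$ onto $\mathcal T$.

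Given the noise, $M$ is $\sqrt{|\mathcal S|}/m$ times a standard Gaussian vector in $\mathcal T$. Thus $\|M\|_F\gtrsim\sqrt{dr/m}\gtrsim\epsilon$ with probability at least $0.99$. For $\Delta=M/\|M\|_F$,
$$\mathcal N(\Delta)=\frac1m\sum_{i\notin\mathcal S}|\langle A_i,\Delta\rangle|-\|M\|_F .$$
Given the noise, $\Delta$ is independent of the clean $A_i$, so the first term has mean $\mu(1-p)\le c\epsilon$. For small $c$, Markov's inequality gives $\mathcal N(\Delta)<0$ with probability at least $0.95$.

Since $z\ne0$, the number $\mathcal N(\Delta)$ is the directional derivative of $f$ at $X^*$. As $f$ is Lipschitz, it decreases along any smooth curve of rank-$r$ matrices that leaves $X^*$ with velocity $\Delta$. $\square$

### E.3 Proof of Corollary 1

We may assume $0<\rho<1$. Define $s_\rho$ by $\mathbb P(|g|>s_\rho)=\rho$. For $\Delta\in\mathbb S_{2r}$, Proposition 1 gives
$$\max_{|S|=\rho m}\frac1m\sum_{i\in S}|\langle A_i,\Delta\rangle|=\inf_{s\ge0}\Big\{\rho s+\frac1m\sum_i(|\langle A_i,\Delta\rangle|-s)_+\Big\}=\mu e^{-s_\rho^2/2}+O(L^{-2}).$$
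The main term equals $\mu/2$ at $\rho_*$, and its derivative in $\rho$ is $s_\rho>0$. The sum over all indices is $\mu+O(\epsilon)$.

If $\rho\le\rho_*-C/L^2$, every set of $\rho m$ indices therefore carries less than half of $\|\mathcal A(\Delta)\|_1$. The triangle inequality then gives $f(X^*+t\Delta)>f(X^*)$ for all $t>0$.

If $\rho\ge\rho_*+C/L^2$, take $X^*=e_1e_1^\top$. Some set $S$ of $\rho m$ indices carries more than half of $\|\mathcal A(X^*)\|_1$. With $s_i=\langle A_i,X^*\rangle\mathbf 1_{i\in S}$, we obtain $f(2X^*)<f(X^*)$. $\square$

## F Auxiliary Lemmas

**Lemma 7** (Covering [4, Lemma 3.1]). *The set $\mathbb S_k$ has an $\epsilon$-net in Frobenius norm with at most $(18/\epsilon)^{(2d+1)k}$ elements.*

The cited bound has $9$ in place of $18$ and concerns general matrices. Passing to the symmetric ones doubles the radius.

**Lemma 8** (Moment inequalities; see [12]).

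- *(Hypercontractivity) For $2\le q\le q'$, we have $\|\sum_ia_i\eta_i\|_{L^{q'}}\le\sqrt{\frac{q'-1}{q-1}}\,\|\sum_ia_i\eta_i\|_{L^q}$. Every Gaussian quadratic form $Z$ satisfies $\|Z\|_{L^2}\lesssim\|Z\|_{L^1}$.*
- *(Symmetrization and contraction) If the $Z_i$ are independent and $|Z_i|\le a_i$, then $\|\sum_i(Z_i-\mathbb EZ_i)\|_{L^q}\le2\|\sum_ia_i\eta_i\|_{L^q}$ for $q\ge1$. For independent integrable matrices $A_i$,*
$$\mathbb E\sup_{X\in\mathbb S_k}\Big|\sum_i\big(|\langle A_i,X\rangle|-\mathbb E|\langle A_i,X\rangle|\big)\Big|\le4\,\mathbb E\Big\|\sum_i\eta_iA_i\Big\|_{F,k}.$$

**Lemma 9** (Trapezoidal rule [18, Theorem 5.1]). *Let $u$ be analytic in the strip $|\operatorname{Im}v|<a$ and tend to zero uniformly at infinity there. Suppose that $\int_{\mathbb R}|u(v+ib)|\,dv\le M$ for all $|b|<a$. Then, for every $h>0$ and $v_0\in\mathbb R$,*
$$\Big|h\sum_{j\in\mathbb Z}u(v_0+jh)-\int_{\mathbb R}u(v)\,dv\Big|\le\frac{2M}{e^{2\pi a/h}-1}.$$
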